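# Joint versus Phased Training: An Exponential Separation for Control-Augmented RL under Query or Memory Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much can be gained by optimizing a performance objective and a prediction objective together, as in control-augmented reinforcement learning (CARL). We compare this with training in $r$ phases, each using either returns or the drift prediction loss. We construct $M=2^{d+1}$ factor models with linear state dynamics, quadratic cost and a $d$-parameter representation. For every fixed weight strictly between zero and one, CARL learns a near-optimal policy from $\mathrm{poly}(d)$ trajectories with $O(d\log d)$ bits of memory.

Every $r$-phase learner that outputs a policy of the control-derived form needs $\Omega(\tau^2M^{1/r})$ statistical queries of tolerance $\tau$. Given raw samples instead, it needs $2^{\Omega(d/r)}$ of them or $\Omega(d^2/r^3)$ bits of memory, provided $d\ge64r^2$. The query exponent $1/r$ is optimal: on any $M$ environments whose policy values can be queried, $q$ unrestricted queries can be replaced by $O(qM^{1/r}\log M)$ queries in $r$ phases.

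## 1. Introduction

We study the benefit of joint optimization in decision-making with stochastic factors. Geng, Nassif, Kuang, Reppen and Sircar (hereafter Geng et al.) propose CARL, which trains one factor representation on $(1-\lambda)J+\lambda L$. Here $J$ is the expected return and $L$ is a negative square loss for the drift of the state. Their Theorem 5.2 and Lemma I.8 give conditions under which an error bound is minimized at some $\lambda\in(0,1)$.

However, comparing upper bounds does not show that $\lambda=0$ or $\lambda=1$ performs worse. It also says nothing about fitting the model first and fine-tuning on returns, or about alternating a few times.

On the one hand, we show that the benefit can be exponential, even though each objective alone identifies the true representation. CARL succeeds in polynomial time on an explicit hedging problem (Theorem 5.1). Any fixed number of phases requires exponentially many statistical queries (Theorem 5.2), or exponentially many samples when memory is subquadratic (Theorem 5.3). On the other hand, in the query model no finite family whose policy values can be queried has a larger exponent (Theorem 5.4).

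The lower bounds allow any network and any optimizer within these resource limits. They keep two design choices of CARL: policies have the form derived from control theory, and model fitting concerns the drift only. The example is an instance of the general model of Geng et al., rather than one of their named applications.

Earlier separations compare model-based with model-free learning, one modality with two, or adaptive with nonadaptive queries (Appendix A). To our knowledge, none determines the cost of limiting the number of switches between two objectives.

## 2. Background

This section recalls CARL (Section 2.1) and defines phased learners (Section 2.2).

### 2.1. Control-Augmented RL

A neural stochastic factor model (NSFM) has state $S_t$, action $A_t$, observed features $Y_t$ and factors $X_t=\phi(Y_t;\theta^*)$, where

$$dS_t=f_1(S_t,X_t,A_t)\,dt+g_1(S_t,X_t,A_t)\,dW_t,\qquad dX_t=f_2(X_t)\,dt+g_2(X_t)\,dW_t.$$

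Control theory gives an optimal policy $F(t,S_t,X_t)$. CARL runs $F(t,S_t,\phi(Y_t;\theta))$ with Gaussian exploration and ascends

$$H=(1-\lambda)J+\lambda L.$$

It estimates $\nabla J$ by the policy gradient formula. It estimates $\nabla L$ by differentiating $-\|\Delta S_t-f_1(S_t,\phi(Y_t;\theta),A_t)\Delta t\|^2$ with the data held fixed. The *regret* of a policy is the optimal value minus its value.

### 2.2. Phased Learners

An environment supplies two kinds of random samples. A *$J$-view* carries the data used for policy learning, and an *$L$-view* carries the data used for model fitting. A learner knows the family of possible environments and may be randomized. An *$r$-phase learner* switches between the two kinds at most $r-1$ times. We consider two forms of access.

**Query Learners.** A query specifies $o\in\{J,L\}$ and a function $g$ of the $o$-view with values in $[-1,1]$. The answer is any number within $\tau$ of $\mathbb Eg$ (Kearns, 1998). Guarantees must hold for all valid answers. Memory and computation are unlimited. This covers methods that rely on estimates of bounded or clipped losses and gradients.

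**Streaming Learners.** In each phase the learner is offered $n$ independent views, one at a time, and may ignore some of them. Between views it keeps $s$ bits. Its update is an arbitrary function of time, memory and the current view, and its output is a function of its final memory. This covers finite-precision stochastic gradient methods without added noise.

## 3. A Neural Stochastic Factor Model

We now define the environments (Section 3.1) and their views (Section 3.2).

### 3.1. Modeling

Fix integers $r\ge1$ and $b\ge2$, and let $d=rb$. An environment is a pair $(x,\sigma)\in\{0,1\}^d\times\{J,L\}$. We denote this family by $\mathcal E_{r,b}$. Its size is $M=2^{d+1}$.

**Dynamics.** The horizon is $1$, the action is scalar, and $S_0=0$. The state follows

$$dS^1_t=(A_t-X^J_t)\,dW^1_t,\qquad dS^2_t=X^L_t\,dt+dW^2_t. \tag{1}$$

The reward is $-(S_1^1)^2$. Thus the agent hedges an exposure $X^J$ and observes a non-traded index with drift $X^L$.

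As in Geng et al., we run (1) by the Euler scheme, with any fixed step $\Delta t=1/m$. Sums over $t$ range over the $m$ decision times. The optimal policy is $A_t=X_t^J$, and

$$\text{regret}=\Delta t\sum_t\mathbb E(A_t-X^J_t)^2. \tag{2}$$

The control-derived policies are therefore functions of the features. In the lower bounds, a learner may output any measurable policy $A_t=\psi(t,Y_t)$. It *succeeds* if its regret is below $1/4$. Doing nothing has regret $1$.

**Features.** Split $\{1,\dots,d\}$ into $r$ consecutive blocks of length $b$. Objective $\sigma$ *owns* the odd blocks, and the other objective owns the even blocks. The distribution $\nu_o$ puts mass $1/(2d)$ on each index owned by $o$. Its remaining mass, at least $1/2$, is added at $d$.

For each $o\in\{J,L\}$, independently of the other and of $W$, draw:

- a length $I^o\sim\nu_o$;
- a context $\zeta^o$ whose first $I^o$ coordinates are independent and uniform on $\{-1,0,1\}$, and whose other coordinates are zero;
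- an independent planar Ornstein–Uhlenbeck process $dU^o_t=-U^o_t\,dt+\sqrt2\,d\beta^o_t$, with $U_0^o$ standard normal.

The features are $Y_t=(\zeta^J,\zeta^L,U^J_t,U^L_t)$.

**Representation.** The two factors share one weight vector:

$$\phi^o(Y_t;\theta)=\cos(\theta\cdot\zeta^o)\,U^o_{t,1}+\sin(\theta\cdot\zeta^o)\,U^o_{t,2},\qquad \theta^*=\tfrac{2\pi}3x.$$

By rotational invariance, $X^J$ and $X^L$ are independent stationary Ornstein–Uhlenbeck processes with unit variance. Every environment is therefore a correctly specified NSFM, and all have the same SDE coefficients.

### 3.2. The Two Views

Let $a^o=x\cdot\zeta^o\bmod3$. Together with the features, this label determines $X^o$. We define

$$J\text{-view}=(Y,I^J,a^J,W^1),\qquad L\text{-view}=(Y,I^L,a^L,W^2).$$

A $J$-view determines the return of every policy that reads the features and $S^1$. An $L$-view determines the empirical drift loss of every representation up to an additive constant, because the drift of $S^1$ is zero. Each view thus reveals more than the corresponding gradient estimate in CARL.

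A policy that reads $S^2$, or a loss that also fits the diffusion coefficient, would combine the two views. The lower bounds do not cover such methods.

## 4. Control-Augmented RL on the Model

Let $\kappa(u)=(1+2\cos u)/3$. Independence of the context coordinates gives

$$\mathbb E[\phi^o(Y_t;\theta)\phi^o(Y_t;\theta')\mid I^o]=\prod_{j\le I^o}\kappa(\theta_j-\theta_j'). \tag{3}$$

With $e=\theta-\theta^*$, the mean squared error for factor $o$ is

$$\ell_o(\theta)=2-2\sum_{i=1}^d\nu_o(i)\prod_{j\le i}\kappa(e_j).$$

### 4.1. Policy Learning

CARL plays $A_t=\phi^J(Y_t;\theta)+\delta\varepsilon_t$, with fixed $\delta>0$ and independent standard normal $\varepsilon_t$. By (2), $J=-\ell_J-\delta^2$. An unbiased gradient estimate is

$$\hat g_J=-(S^1_1)^2\,\delta^{-1}\sum_t\varepsilon_t\nabla\phi^J(Y_t;\theta).$$

### 4.2. Model Fitting

We sum the square loss over time and divide by $\Delta t$. This only reparameterizes $\lambda$ and the learning rate. Then $L=-\ell_L$ up to a constant, with unbiased gradient estimate

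$$\hat g_L=2\sum_t\big(\Delta S^2_t-\phi^L(Y_t;\theta)\Delta t\big)\nabla\phi^L(Y_t;\theta).$$

### 4.3. Bifold Learning Objective

Up to a constant,

$$H(\theta)=2\sum_{i=1}^d\nu(i)\prod_{j\le i}\kappa(e_j),\qquad \nu=(1-\lambda)\nu_J+\lambda\nu_L. \tag{4}$$

Since $\nu_o(d)\ge1/2$, each objective alone has $\theta^*$ as its unique maximizer modulo $2\pi$. However, each $\nu_o$ has a gap at every block that $o$ does not own. The mixture has no gaps: $\nu(j)\ge\bar\lambda/(2d)$ for all $j$, where $\bar\lambda=\min(\lambda,1-\lambda)$. This lets gradient ascent learn one coordinate after another.

### 4.4. Algorithm

We use Algorithm 1 of Geng et al. with the following settings.

1. Start at $\theta_0=(\pi/3,\dots,\pi/3)$.
2. In each of $N$ iterations, collect $B$ trajectories and average $(1-\lambda)\hat g_J+\lambda\hat g_L$ over them. Take an ascent step with learning rate $1/2$.
3. Return the policy $\phi^J(\cdot\,;\theta_N)$.

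The settings depend on $d$ but not on the block structure.

## 5. Theoretical Analysis

We first give a global guarantee for CARL (Section 5.1). We then bound phased learners (Section 5.2) and show that the query exponent is optimal (Section 5.3). Proofs are in Appendices B–E.

### 5.1. Global Convergence of Joint Training

**Theorem 5.1.** *Fix $\lambda\in(0,1)$, $m$ and $\delta$, and let $\epsilon\in(0,1]$. There are $N=O(d^2\log(d/\epsilon))$ and $B=O(Nd^2/\epsilon)$ such that the following hold in every environment of $\mathcal E_{r,b}$.*

*(a) CARL has regret at most $\epsilon$ with probability at least $0.9$. This remains true for a rounded implementation with $O(d\log(d/\epsilon))$ bits of memory.*

*(b) The same iteration, run with $2dN$ queries of tolerance $\sqrt{\epsilon/d}/(4N)$, has regret at most $\epsilon$.*

Thus CARL is efficient under both kinds of resource limits considered below.

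### 5.2. Lower Bounds for Phased Training

**Theorem 5.2.** *Suppose an $r$-phase learner makes at most $q$ queries of tolerance $\tau$ and succeeds with probability at least $3/4$ in every environment of $\mathcal E_{r,b}$. Then*

$$q\ge\tau^2M^{1/r}/16.$$

*The same holds if each answer is the exact expectation plus independent $\mathcal N(0,\tau^2)$ noise.*

**Theorem 5.3.** *Let $d\ge64r^2$. Suppose an $r$-phase streaming learner has*

$$s\le\frac{d^2}{256r^3},\qquad n\le2^{d/(16r)}.$$

*In a uniformly random environment of $\mathcal E_{r,b}$, its success probability is below $3/4$. If it uses at most $r-1$ phases, this probability is at most $7r\,2^{-d/(16r)}$.*

With $r=2$, the last statement covers both $\lambda=0$ and $\lambda=1$. With $r=3$, it also covers pretraining followed by fine-tuning, in either order.

For fixed $r$, the memory threshold has the right order. With $O(d^2)$ bits, Gaussian elimination modulo $3$ recovers $x$ from the labels in $O(d)$ views of either kind.

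### 5.3. Optimality of the Exponent

**Theorem 5.4.** *Consider any $M\ge2$ environments with any views. Let a policy class $\Pi$ contain an optimal policy for each environment. Assume there is $J_{\max}>0$ such that every $\pi\in\Pi$ has a $J$-query $g_\pi$ with $J(\pi)=J_{\max}\mathbb Eg_\pi$ in all environments.*

*Suppose a learner with outputs in $\Pi$ makes at most $q\ge1$ queries of tolerance $\tau$, in any order. Suppose its regret is at most $\epsilon$ with probability at least $3/4$ in every environment. Then for every $r\ge1$, a deterministic $r$-phase learner has regret at most $\epsilon+2J_{\max}\tau$ using at most*

$$10\,q\,M^{1/r}\ln M$$

*queries of tolerance $\tau$.*

The assumption holds when returns are bounded and computable from the $J$-view. It also holds for the network policies on $\mathcal E_{r,b}$, with $J_{\max}=4$ and $g_\pi=(\cos(\theta\cdot\zeta^J-2\pi a^J/3)-1)/2$. The theorem bounds queries, not running time.

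Take $\epsilon=1/10$ and the tolerance of Theorem 5.1(b). The $r$-phase query complexity of $\mathcal E_{r,b}$ is then $M^{1/r}$, up to factors polynomial in $\log M$. In the worst case, order $d/\log d$ phases are necessary and sufficient to match joint training up to polynomial factors.

## 6. Conclusion

Combining returns with a drift loss can make an exponentially hard representation easy to learn. Against $r$-phase query learners, the largest possible gain has exponent $1/r$ in the number of environments, and CARL attains it. Whether a comparable gap occurs in the Kim–Omberg model remains open.

# Appendix

## A. Related Methods

**Combining Learning Signals.** Sun et al. (2019) separate model-based from model-free RL exponentially. Lu (2024) gives a computational separation between learning from one modality and from two. Neither bounds learners that use both signals in turn. Dong et al. (2026) observe empirically that an auxiliary state-prediction loss works better jointly than in two stages.

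**Rounds and Passes.** Splitting a chain between two parties comes from pointer chasing (Nisan & Wigderson, 1993) and distributed optimization (Arjevani & Shamir, 2015). There, neither party has enough information alone. Here, each view determines the answer. Kasiviswanathan et al. (2011) use a masked parity to separate adaptive from nonadaptive queries, whereas our learners are fully adaptive. Chen et al. (2022) prove trade-offs between memory and passes in continual learning.

**Parities and Curricula.** The hardness of orthogonal families is due to Kearns (1998) and Blum et al. (1994). Shalev-Shwartz et al. (2017) treat gradients of periodic neurons. Learning nested products in order is the staircase mechanism of Abbe et al. (2021). Abbe et al. (2023) show that a curriculum can beat training on a mixture, which is the opposite comparison to ours.

**Proof Techniques.** Appendix D adapts the truncation and high-moment argument of Raz (2017) and Garg et al. (2018). The added difficulty is that later phases reveal blocks that were hidden earlier, which can make stored samples useful. We handle this with a pointwise density bound that survives each revelation. Appendix E builds on elimination arguments for statistical queries (Szörényi, 2009; Feldman, 2017).

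## B. Extended Results for Theorem 5.1

Set $\omega=\sqrt{\epsilon/d}$, $N_0=\lceil(8d/\bar\lambda)\ln(3/\omega)\rceil$ and $N=dN_0$.

### B.1. Technical Lemma

**Lemma B.1.** *Let $\theta_{i+1}=\theta_i+\frac12(\nabla H(\theta_i)+\xi_i)$, started as in Section 4.4. If $\|\sum_{i<k}\xi_i\|_\infty\le\omega/2$ for all $k\le N$, then $\ell_J(\theta_N)\le\epsilon$.*

*Proof.* By (4),

$$\partial_jH=-\tfrac43w_j\sin e_j,\qquad w_j=\sum_{i\ge j}\nu(i)\prod_{l\le i,\ l\ne j}\kappa(e_l).$$

While $\|e\|_\infty\le\pi/2$, all factors lie in $[0,1]$. Hence $\nu(j)\prod_{l<j}\kappa(e_l)\le w_j\le1$. Also $\sin(e_j)/e_j\in[2/\pi,1]$. The update of coordinate $j$ therefore has the form

$$e_{i+1,j}=(1-\gamma_{i,j})e_{i,j}+\xi_{i,j}/2,\qquad 0.4\,w_j(\theta_i)\le\gamma_{i,j}\le2/3.$$

Unroll this recursion to time $k$. The term $\xi_{i,j}/2$ receives the weight $\prod_{i<l<k}(1-\gamma_{l,j})$, which lies in $[0,1]$ and is nondecreasing in $i$. Every tail sum $\sum_{i\le l<k}\xi_{l,j}$ has absolute value at most $\omega$. Summation by parts gives

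$$|e_{k,j}|\le\frac\pi3\prod_{i<k}(1-\gamma_{i,j})+\frac\omega2. \tag{5}$$

Since $\pi/3+1/2<\pi/2$, induction shows that the iterates stay in the required region.

We claim that $|e_{k,j}|\le\omega$ whenever $jN_0\le k\le N$. Suppose this holds for all coordinates before $j$. Using $\kappa(u)\ge1-u^2/3$, for $i\ge(j-1)N_0$ we obtain

$$\gamma_{i,j}\ge0.4\cdot\frac{\bar\lambda}{2d}\Big(1-\frac{d\omega^2}3\Big)\ge\frac{\bar\lambda}{8d}.$$

For $k\ge jN_0$, the product in (5) is thus at most $\omega/3$, which proves the claim. Finally, $\ell_J(\theta_N)\le2d\omega^2/3\le\epsilon$. ∎

### B.2. Proof of Theorem 5.1

**(a)** Each of $|\phi^o|$, $|\partial_j\phi^o|$ and $|X^o_t|$ is at most $|U^o_t|$. Every coordinate of $\hat g_J$ and $\hat g_L$ therefore has second moment at most a constant $C_0(m,\delta)$.

The batch errors are martingale differences with coordinate variances at most $C_0/B$. Take $B=\lceil1600\,C_0Nd/\omega^2\rceil$. By the maximal inequality and a union bound over coordinates, all their partial sums are at most $\omega/4$ in sup norm with probability at least $0.99$. Lemma B.1 then applies.

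For the memory claim, round each coordinate of each trajectory's combined gradient to the nearest multiple of $\omega/(4N)$. This adds at most $\omega/8$ to the partial sums, so the lemma still applies.

The algorithm stores two counters, $\theta-\theta_0$ and a running gradient sum. Both vectors have entries that are integer multiples of $\omega/(8NB)$. Apply Markov's inequality to the sum of the absolute values of all sampled gradient coordinates. With probability at least $0.99$, all stored entries are bounded by a polynomial in $d/\epsilon$. Hence $O(\log(d/\epsilon))$ bits per entry suffice.

**(b)** We have $\partial_j\ell_o=2\,\mathbb E[\zeta^o_j\sin(\theta\cdot\zeta^o-2\pi a^o/3)]$. Thus $2d$ queries give $\nabla H$ with error at most $2\tau$ per coordinate. Since $2N\tau=\omega/2$, Lemma B.1 applies. ∎

## C. Extended Results for Theorem 5.2

### C.1. Definitions

Draw $(x,\sigma)$ uniformly and condition on the learner's random seed. Its first objective is chosen before it sees data. With probability $1/2$, independently of $x$, that objective differs from $\sigma$. We call this case *misaligned*, and fix $\sigma$ accordingly.

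In the misaligned case, the objective of phase $p$ does not own block $p$. Its length therefore satisfies $I\le(p-1)b$ or $I\ge pb$. Write $x=(x_{<p},z)$, where $x_{<p}$ consists of the first $p-1$ blocks.

Define a *reference law* $R_p$ for the view in phase $p$ as follows. Generate the true view, and if $I\ge pb$, replace its label $a$ by an independent uniform element of $\mathbb Z_3$. The law $R_p$ depends on $x$ only through $x_{<p}$. The true law has density $1+D_z$ with respect to it, where

$$D_z=\mathbf 1\{I\ge pb\}\big(3\cdot\mathbf 1\{a=x\cdot\zeta\bmod3\}-1\big).$$

Note that $-1\le D_z\le2$ and $\mathbb E_{R_p}D_z=0$.

### C.2. Technical Lemmas

**Lemma C.1.** *For fixed $\sigma$, a policy $\psi$ succeeds for at most one $x$.*

*Proof.* Use the norm $\|\psi\|^2=\Delta t\sum_t\mathbb E[\psi(t,Y_t)^2\mid I^J=d]$, which does not depend on $x$. Since $\kappa(\pm2\pi/3)=0$, equation (3) shows that the $2^d$ possible factors $X^J$ are orthonormal. Their pairwise distances are $\sqrt2$. By (2) and $\nu_J(d)\ge1/2$, success implies $\|\psi-X^J\|<1/\sqrt2$. ∎

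**Lemma C.2.** *Fix $x_{<p}$ and let $z$ be uniform. For every function $f$ of $z$ and every square-integrable function $g$ of the view,*

$$\mathbb E_{R_p}\big(\mathbb E_z[f(z)D_z]\big)^2\le2^{1-b}\,\mathbb E_zf^2,\qquad \mathbb E_z\big(\mathbb E_{R_p}[gD_z]\big)^2\le2^{1-b}\,\mathbb E_{R_p}g^2.$$

*Proof.* Let $x'=(x_{<p},z')$ and condition on a length $I\ge pb$. Averaging over the uniform label shows that the conditional mean of $D_zD_{z'}$ is

$$3\,\mathbb P\big((x-x')\cdot\zeta=0\bmod3\mid I\big)-1.$$

This is zero if $z$ and $z'$ differ in block $p$, and lies in $[0,2]$ in any case. Two independent suffixes agree in that block with probability $2^{-b}$. The first inequality follows from $|f(z)f(z')|\le(f(z)^2+f(z')^2)/2$. The second is the same norm bound for the adjoint operator. ∎

### C.3. Proof of Theorem 5.2

Success with probability $3/4$ overall requires success with probability at least $1/2$ in the misaligned case.

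Consider the reference run, in which each query $g$ in phase $p$ is answered by $\mathbb E_{R_p}g$. The queries of phase $p$, and their number, depend only on $x_{<p}$. Each answer differs from the true expectation by $\mathbb E_{R_p}[gD_z]$. By Lemma C.2 and Markov's inequality, it is invalid with conditional probability at most $2^{1-b}/\tau^2$.

Let the oracle give the reference answer when it is valid, and the exact expectation otherwise. The actual run then equals the reference run except with probability $2^{1-b}q/\tau^2$. The reference output is independent of block $r$, so by Lemma C.1 it succeeds with probability at most $2^{-b}$. Therefore

$$\tfrac12\le2^{-b}+2^{1-b}q/\tau^2.$$

For Gaussian answers, add the same kind of noise to the reference run. Compare the joint laws of $x$ and the transcript. By the chain rule and Lemma C.2, the relative entropy of the reference law with respect to the true law is at most $2^{-b}q/\tau^2$. Pinsker's inequality gives

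$$\tfrac12\le2^{-b}+\sqrt{2^{-b}q/(2\tau^2)}.$$

Since $b\ge2$, either inequality implies $q\ge\tau^22^b/8$. The claim follows from $M^{1/r}\le2^{b+1}$. ∎

## D. Extended Results for Theorem 5.3

### D.1. Definitions

We work in the misaligned case of Appendix C. The hypotheses read $b\ge64r$, $s\le b^2/(256r)$ and $n\le2^{b/16}$. Set

$$K_p=2^{pb/(8r)},\qquad K=K_r=2^{b/8},\qquad \mu_0=2^{-b/4},\qquad k=\lceil b/8\rceil.$$

Let $P_i(v\mid x)$ be the true law of the memory after $i$ views. In the *reference chain*, the views of phase $p$ are drawn from $R_p$. Denote its memory by $V_i$ and its law by $Q_i(v\mid x)$. Throughout phase $p$, including at its start, $Q_i$ depends only on $x_{<p}$.

Put $f_0=1$. For a step in phase $p$, define under the reference chain

$$\tilde f_{i+1}(v,x)=\mathbb E\big[f_i(V_i,x)(1+D_z)\mid V_{i+1}=v\big],\qquad f_{i+1}=\min(\tilde f_{i+1},K_p).$$

Here $D_z$ is evaluated at the new view, and both functions are zero on states of reference probability zero.

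Since $1+D_z$ is the likelihood ratio of the new view, induction gives $Q_if_i\le P_i$. The total mass $\mathbb E_x\sum_vQ_if_i$ starts at $1$ and decreases only through the truncation at $K_p$. At the start of phase $p$ we have $f_i\le K_{p-1}$.

### D.2. Technical Lemma

**Lemma D.1.** *Fix a phase $p$, a prefix $x_{<p}$, and a set $\mathcal Z$ of suffixes with uniform measure at least $\mu_0$. Let $\tilde u_i$ be the average of $\tilde f_i(V_i,x)$ over $z\in\mathcal Z$. After each step of phase $p$, the reference chain satisfies*

$$\mathbb E(1+\tilde u_i)^k\le2(1+K_{p-1})^k.$$

*Proof.* Let $u_i$ be the corresponding average of $f_i$, and set

$$h=\frac{\mathbb E_{z\in\mathcal Z}[f_i(V_i,x)D_z]}{1+u_i}.$$

Then $-1\le h\le2$ and $\mathbb E[h\mid V_i]=0$. Apply Lemma C.2 to $f_i\mathbf 1_{\mathcal Z}$ divided by the measure of $\mathcal Z$. Since $f_i\le K$,

$$\mathbb E[h^2\mid V_i]\le\frac{2^{1-b}Ku_i}{\mu_0(1+u_i)^2}\le2^{-1-5b/8}.$$

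For $|h|\le2$, the binomial theorem gives $(1+h)^k\le1+kh+3^kh^2/4$. Also $3^k\le3\cdot2^{b/5}$. By definition,

$$1+\tilde u_{i+1}=\mathbb E[(1+u_i)(1+h)\mid V_{i+1}].$$

Jensen's inequality therefore yields

$$\mathbb E(1+\tilde u_{i+1})^k\le(1+2^{-2b/5})\,\mathbb E(1+u_i)^k.$$

Now use $u_{i+1}\le\tilde u_{i+1}$, the initial bound $u_i\le K_{p-1}$, and $(1+2^{-2b/5})^n\le2$. ∎

### D.3. Proof of Theorem 5.3

We bound the mass lost at a step $i$ of phase $p$. Fix $x_{<p}$ and let $\mathcal Z_v=\{z:\tilde f_i(v,x)>K_p\}$. Since $\tilde f_i\le3K_p$, the excess over $K_p$ is at most $2K$.

States whose set $\mathcal Z_v$ has measure below $\mu_0$ lose at most $2K\mu_0=2\cdot2^{-b/8}$ in total.

For any other state $v$, apply Lemma D.1 to the fixed set $\mathcal Z_v$. On the event $V_i=v$ we have $\tilde u_i>K_p$, so

$$Q_i(v\mid x)\le2\Big(\frac{1+K_{p-1}}{K_p}\Big)^k\le2\big(2^{-b/(16r)}\big)^k\le2\cdot2^{-b^2/(128r)}.$$

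There are at most $2^s$ such states. Together they lose at most

$$4K\,2^{s-b^2/(128r)}\le4\cdot2^{b/8-b^2/(256r)}\le4\cdot2^{-b/8}.$$

Average over prefixes and sum over the $rn$ steps. The total lost mass is at most $6r\,2^{-b/16}$.

The remaining measure is at most $K$ times the reference law. Under that law the final memory is independent of block $r$. By Lemma C.1, the misaligned success probability is at most

$$6r\,2^{-b/16}+K2^{-b}\le7r\,2^{-b/16}\le7/16.$$

The overall success probability is thus at most $1/2+7/32<3/4$.

Finally, suppose the learner uses at most $r-1$ phases. For either value of $\sigma$, it can be regarded as misaligned by prepending, if necessary, a phase in which it ignores its input. This gives the last claim. ∎

## E. Extended Results for Theorem 5.4

### E.1. Definitions

Let $\mathcal A$ be the given learner and put $\alpha=M^{-1/r}/(4q)$. A set $\mathcal V$ of environments is *$o$-stable* if every $o$-query has a *default answer* that is invalid for at most $\alpha|\mathcal V|$ members of $\mathcal V$. The empty set is stable.

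### E.2. Technical Lemma

**Lemma E.1.** *Suppose every query of either kind has a default answer that is invalid for at most $|\mathcal V|/(4q)$ members of a nonempty set $\mathcal V$. Then some policy in $\Pi$ has regret at most $\epsilon$ in at least half of $\mathcal V$.*

*Proof.* In each environment, consider the oracle that returns the default answer when valid and the exact expectation otherwise. Against this oracle, $\mathcal A$ has regret at most $\epsilon$ with probability at least $3/4$.

For each seed, the run with default answers makes at most $q$ queries. It therefore equals the actual run in all but a quarter of $\mathcal V$. On average over seeds, its output has regret at most $\epsilon$ in at least half of $\mathcal V$. Some seed attains this fraction. ∎

### E.3. Proof of Theorem 5.4

Alternate the objectives so that phase $r$ uses $J$. Maintain a set $\mathcal V$, initially the whole family, and an initially empty list of policies. Write $\mathcal V_p$ for the set at the end of phase $p$. In phase $p$, with objective $o$, repeat the first applicable step.

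1. If $\mathcal V$ is not $o$-stable, ask an $o$-query that has no default answer. Delete the environments inconsistent with the answer. This removes more than an $\alpha$ fraction of $\mathcal V$.
2. If $p\ge2$ and $|\mathcal V|>M^{-1/r}|\mathcal V_{p-1}|$, add the policy of Lemma E.1 to the list. Delete the environments in which its regret is at most $\epsilon$.
3. End the phase.

We check that the lemma applies in step 2. For objective $o$, stability leaves at most $\alpha|\mathcal V|\le|\mathcal V|/(4q)$ exceptions per query. For the other objective, $\mathcal V_{p-1}$ was stable. Its default answers have at most $\alpha|\mathcal V_{p-1}|<|\mathcal V|/(4q)$ exceptions in $\mathcal V$. Step 2 makes no query to the real environment.

The stopping rule gives $|\mathcal V_r|\le M\cdot M^{-(r-1)/r}=M^{1/r}$. Add an optimal policy for each member of $\mathcal V_r$ to the list.

The true environment is never deleted in step 1. It is either deleted in step 2 or remains in $\mathcal V_r$. In both cases the list contains a policy with regret at most $\epsilon$ there. Continuing the last phase, query the value of every listed policy and return one with the largest answer. Its regret is at most $\epsilon+2J_{\max}\tau$.

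Step 1 occurs at most $1+\alpha^{-1}\ln M$ times, and step 2 at most $1+\log_2M$ times. The total number of queries is at most

$$4qM^{1/r}\ln M+M^{1/r}+\log_2M+2\le10\,qM^{1/r}\ln M.\qquad∎$$
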